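# Competitive Active Learning for Cost-Sensitive Classification over Every Convex Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the label complexity of cost-sensitive classification for every convex class of regressors and every finite pool, when the learner must guarantee each of its predictions. It equals the number of queries needed to verify a correct guess. A single polynomial-time algorithm attains it using only a square loss oracle. If any learner reaches accuracy $\varepsilon$ with high probability in $n$ queries, ours reaches $1.01\varepsilon$ in $n\cdot\mathrm{polylog}$ queries. Earlier general bounds of this kind lose the dimension or the log-cardinality of the class. A variant adapts to each individual target. We also show that the per-example guarantee cannot be dropped: without it, oracle-efficient learners may need as many queries as passive learning when the optimum is zero.

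## 1 Introduction

Active learning promises to spend labeling effort only where it is needed. Most guarantees compare an active learner with a passive one. The harder question is whether an efficient learner can match the best query strategy for the problem at hand.

We study this question for cost-sensitive multiclass classification. Each example has a cost for each of $K$ labels, and the learner pays for every cost it inspects. Krishnamurthy, Agarwal, Huang, Daumé III and Langford (2017) assume that the expected costs lie in a convex class, accessed through a square loss oracle. Their algorithm, COAL, has label complexity governed by the dimension of the class times a disagreement coefficient. They show that such bounds can be exponentially pessimistic, and they ask for sharper ones.

We give bounds that are sharp for every convex class. The relevant quantity is the *verification number* $\Psi$, the number of queries needed to confirm good predictions after guessing the true costs. For general classes, learning can be harder than verifying by the logarithm of the class size. We show that convexity removes this factor. For a pool of $N$ examples, we prove the following.

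1. Our algorithm, VEGAL, makes $\tilde O(\Psi)$ queries and polynomially many oracle calls (Theorem 1). Every learner needs $\tilde\Omega(\Psi)$ queries (Theorem 2). The competitive ratio is $O(\log^3(NKn/\delta))$, where $n$ is the optimum and $\delta$ is the failure probability (Corollary 1). No dimension, covering number or disagreement coefficient appears.
2. A variant adapts to the margins of the target. For a norm ball, it is competitive on every target with every learner that is correct on a constant multiple of the ball (Theorem 3).
3. These results concern predictions that are accurate on every example, or accurate on average with a certificate for each example. For uncertified average accuracy, no oracle-efficient learner has a nontrivial competitive ratio (Theorem 4).

The first two results also hold for policy learning from contextual bandit feedback.

## 2 Related Work

Regression-based active learning has been extended to abstention (Zhu and Nowak, 2022), adversarial streams (Sekhari et al., 2023) and misspecification (Ganju et al., 2025). Like that of COAL, these bounds multiply a measure of capacity by a disagreement coefficient or eluder dimension. Hanneke (2025) removes the disagreement coefficient from the leading term for agnostic binary classification, in the worst case over distributions.

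Competitive guarantees go back to exact learning. There the query complexity is within $\log|\mathcal H|$ of the extended teaching dimension (Moshkov, 1983; Hegedűs, 1995). The same factor appears in Dasgupta (2004) and in the agnostic algorithm of Price and Zhou (2023). The latter show that avoiding it is NP-hard in general, and ask whether structured classes avoid enumerating $\mathcal H$. For logistic regression, Zhou, Price and Nguyen (2025) obtain a polynomial in the optimum, with a further factor $d^2$.

Sharp results are known for particular classes. They include linear functions (Fiez et al., 2019), monotone and concave sequences (Karp and Kleinberg, 2007; Cheshire et al., 2020), and univariate convex functions (Simchowitz et al., 2018). The outer loop of Theorem 3 follows the elimination scheme of Fiez et al.

**Comparison with the decision-estimation coefficient.** The verification number is a per-example form of the constrained decision-estimation coefficient (Foster, Golowich and Han, 2023). For convex models, that coefficient determines sample complexity up to the logarithm of the number of decisions, or of a fractional covering number (Foster et al., 2022; Chen et al., 2024). Here a decision is a whole classifier, so this gap can be as large as the dimension.

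Our subroutine builds on *exploration by optimization* (Lattimore and Szepesvári, 2020; Lattimore and György, 2021; Foster et al., 2022). It also draws on approachability under partial monitoring (Mannor, Perchet and Stoltz, 2014) and on Hellinger tests between convex sets (Goldenshluger, Juditsky and Nemirovski, 2015). We add three things:

- a separate small weight vector for each example, with all examples sharing their queries;
- a localization by certificates;
- a lower bound that needs no regularity assumption on the class.

## 3 Problem Setting and Notation

Let $\mathcal X$ be a set of $N$ examples with a known distribution $p$, let $K\ge2$, and put $\mathcal Z=\mathcal X\times[K]$. A query $z\in\mathcal Z$ returns a cost in $[0,1]$ whose mean, given the past, is $f^\star(z)$.

**Assumption 1.** $f^\star\in\mathcal F$, where $\mathcal F\subset[0,1]^{\mathcal Z}$ is compact and convex.

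The *regression oracle* takes weights $w\ge0$ and real targets $t$. It returns a minimizer of $\sum_z w(z)(f(z)-t(z))^2$ over $\mathcal F$. With unit weights, this is Euclidean projection onto $\mathcal F$.

In each round the learner picks a distribution $\lambda$ on $\mathcal Z$ from an explicitly given polytope $\Lambda$. It then observes $z\sim\lambda$ and the cost of $z$. In active learning, $\Lambda$ contains all distributions, and queries may be repeated. With bandit feedback, $\Lambda$ contains the distributions whose marginal on $\mathcal X$ is $p$.

Our algorithms replace each observed cost by a random bit $c$ with that mean, and our lower bounds use binary costs. Write $P_f(1|z)=f(z)=1-P_f(0|z)$. Let $\mathbb E_{\lambda,f}$ denote expectation over $z\sim\lambda$ and $c\sim P_f(\cdot|z)$. The squared Hellinger distance
$$
H_\lambda(f,g)=1-\sum_{z,c}\lambda(z)\sqrt{P_f(c|z)P_g(c|z)}
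$$
lies in $[0,1]$ and is convex in $g$.

A prediction for $x$ is a distribution $\rho_x$ over labels. Its excess cost is
$$
\mathrm{reg}_x(\rho_x,f)=\langle\rho_x,f(x,\cdot)\rangle-\min_y f(x,y).
$$
For $u\in\mathbb R_+^{\mathcal X}$, let $\|u\|$ denote either $\max_x u_x$ or $\sum_x p(x)u_x$. Theorems 1 and 2 hold for both choices.

**Definition 1.** A learner outputs predictions $\hat\rho$ and certificates $\hat u\in[0,1]^{\mathcal X}$. It is *$(\varepsilon,\delta)$-correct* if on every instance satisfying Assumption 1, with probability at least $1-\delta$,
$$
\mathrm{reg}_x(\hat\rho_x,f^\star)\le\hat u_x\ \text{ for all }x,\qquad \|\hat u\|\le\varepsilon .
$$

With the maximum norm one can take $\hat u\equiv\varepsilon$, so the task is simply to label the whole pool within tolerance $\varepsilon$. With the average norm, the task is to reach excess risk $\varepsilon$ reliably, in the spirit of Rivest and Sloan (1988). The cost ranges of COAL supply such certificates.

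**Definition 2 (Verification number).** $\Psi(\varepsilon)$ is the least positive integer $n$ with the following property. For every $f\in\mathcal F$ there are $\lambda\in\Lambda$, predictions $\rho$, and $\xi\in\mathbb R_+^{\mathcal X}$ with $\|\xi\|\le\varepsilon$, such that
$$
g\in\mathcal F,\quad nH_\lambda(f,g)\le1\quad\Longrightarrow\quad \mathrm{reg}_x(\rho_x,g)\le \xi_x\ \text{ for all }x. \tag{1}
$$

The design $\lambda$ may depend on $f$. The radius in (1) is $1$, whereas a version space that holds uniformly over the class needs a radius of the order of the dimension.

## 4 Verification-Guided Active Learning

VEGAL maintains predictions with valid certificates and repeatedly shrinks a weighted average of the certificates. Each step calls a subroutine, CERTIFY, whose input is a *task*. A task consists of:

- a version space $V=\{g\in\mathcal F: a_k(g)\le b_k\ \forall k\}$, with $a_k$ affine and $b_k>0$;
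- a polytope $R$ of decisions;
- $m=|I||J|$ losses $\ell_{ij}(\rho,g)$, for $i\in I$ and $j\in J$, each affine in $\rho\in R$ and affine in $g$;
- a distribution $\pi$ on $I$ and a target value $\kappa$.

We write $V^+$ for the version space with every $b_k$ doubled. CERTIFY returns a decision $\bar\rho$ and bounds $r_i\ge\max_j\ell_{ij}(\bar\rho,f^\star)$ whose $\pi$-average is at most about $\kappa$.

**Algorithm 1: VEGAL$(\varepsilon,\eta,\delta)$**

1. Set $\alpha=\eta/32$, $M=\lceil(4/\eta)\log(N/\varepsilon)\rceil+1$ and $u\equiv1$. Choose any predictions $\rho^\circ$.
2. While $\|u\|>(1+\eta)\varepsilon$:
   - For the average norm, let $w=p$. For the maximum norm, let $w$ be uniform on $\{x:u_x>(1+\eta)\varepsilon\}$. Put $U=\sum_xw_xu_x$.
   - Let $R$ be the set of all predictions, and form the task
   $$V=\{g\in\mathcal F:\mathrm{reg}_x(\rho^\circ_x,g)\le u_x\ \forall x\},\qquad \ell_{xy}(\rho,g)=\frac{\langle\rho_x,g(x,\cdot)\rangle-g(x,y)}{u_x},$$
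   with $\pi_x=w_xu_x/U$ and $\kappa=\varepsilon/U$.
   - Get $(\bar\rho,r)$ from CERTIFY$(\alpha,\delta/M)$.
   - Wherever $r_xu_x+\alpha\varepsilon<u_x$, replace $(\rho^\circ_x,u_x)$ by $(\bar\rho_x,\ r_xu_x+\alpha\varepsilon)$.
3. Return $(\rho^\circ,u)$.

**Algorithm 2: CERTIFY$(\alpha,\delta)$**

For $\gamma=8/\alpha,\,16/\alpha,\,32/\alpha,\dots$, make the following attempt.

1. Set $L_\gamma=\log((m+1)\gamma/\delta)$, $T=\lceil3\gamma L_\gamma/\alpha\rceil$ and $S_{ij}=0$.
2. For $t=1,\dots,T$:
   - Let $\omega_{ij}=\pi_i\,e^{S_{ij}}/\sum_{j'}e^{S_{ij'}}$.
   - Find $\lambda\in\Lambda$, $\rho_t\in R$ and functions $B_{ij}:\mathcal Z\times\{0,1\}\to[\alpha/\gamma,\,2\gamma/\alpha]$ such that, for all $g\in V$,
   $$\mathbb E_{\lambda,g}[B_{ij}]+\ell_{ij}(\rho_t,g)/\gamma\le1+3\alpha/\gamma\quad\text{for all }i,j, \tag{2}$$
   $$\sum_{i,j}\omega_{ij}\,\mathbb E_{\lambda,g}[1/B_{ij}]\le1+(\kappa+3\alpha)/\gamma. \tag{3}$$
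   If the solver fails, go to the next $\gamma$.
   - Query with $\lambda$, observe $(z,c)$, and subtract $\log B_{ij}(z,c)$ from each $S_{ij}$.
3. Return $\bar\rho=\frac1T\sum_t\rho_t$ and $r_i=3\alpha+\frac\gamma T(\max_jS_{ij}+L_\gamma)$.

Constraint (2) turns each score $S_{ij}$ into a confidence bound for one loss. Constraint (3) keeps the scores from growing on average. Neither uses uniform convergence over $\mathcal F$, which is why the dimension does not appear.

### 4.1 Efficient Computation

The program (2)–(3) is convex after a change of variables, and projections onto $\mathcal F$ suffice to solve it.

**Proposition 1.** Suppose $V\neq\emptyset$. There is a solver that either returns a solution of (2)–(3) or fails. It does not fail if the program is feasible with $V^+$ in place of $V$ and $2\alpha$ in place of $3\alpha$. Its running time and number of oracle calls are polynomial in $N$, $K$, $\gamma$, $1/\alpha$, $1/\min_kb_k$, and the number and magnitude of the coefficients describing $\Lambda$ and the task.

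## 5 Label Complexity Analysis

Throughout, $\varepsilon,\eta\in(0,1]$ and $\delta\in(0,1/2]$. Unless stated otherwise, implicit constants are absolute.

**Theorem 1.** Let $\Psi=\Psi(\varepsilon)<\infty$ and $L=\log(NK\Psi/(\eta\varepsilon\delta))$. With probability at least $1-\delta$, VEGAL returns valid certificates of norm at most $(1+\eta)\varepsilon$ after
$$O(\eta^{-3}\,\Psi\,L^2)$$
queries. On this event its running time and number of oracle calls are $\mathrm{poly}(N,K,\Psi,1/\varepsilon,1/\eta,\log(1/\delta))$.

**Theorem 2.** Suppose that some $(\varepsilon,\delta)$-correct learner makes at most $n\ge1$ queries, and that $\delta\le\eta\varepsilon/14$. Then
$$\Psi((1+\eta)\varepsilon)=O\big(\eta^{-1}n\log(1/\delta)\big).$$

Applying both theorems with $\eta/3$ gives our main result.

**Corollary 1.** Let $\delta\le\eta\varepsilon/42$. Suppose that some learner, with full knowledge of $\mathcal F$ and unlimited computation, is $(\varepsilon,\delta)$-correct with $n\ge1$ queries. Then VEGAL$((1+\eta/3)\varepsilon,\eta/3,\delta)$ is $((1+\eta)\varepsilon,\delta)$-correct. With probability at least $1-\delta$, it runs in polynomial time and makes
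$$O\big(\eta^{-4}\,n\log^3(NKn/\delta)\big)$$
queries. It does not need to know $n$.

### 5.1 Adapting to the Target

The number $\Psi$ is a worst case over $\mathcal F$, and a particular target may be much easier. Fix best labels $y^\star(x)$ for $f^\star$, and let $\Delta(x,y)=f^\star(x,y)-f^\star(x,y^\star(x))$. For a resolution $s>0$, define
$$
\|v\|_s=\max_{x,y}\frac{|v(x,y)-v(x,y^\star(x))|}{\max\{s,\Delta(x,y)\}},\qquad \mathcal N_s=\{g\in\mathcal F:\|g-f^\star\|_s\le3/8\}.
$$
Every member of $\mathcal N_s$ preserves the gaps larger than $s$ up to a factor of two.

Let $\tau\le1$ be a power of two. Define $\Psi_{\rm loc}(f^\star,\tau)$ as the least positive integer $n$ with the following property. For every power of two $s\in[\tau,8]$ and every $f\in\mathcal N_s$, some $\lambda\in\Lambda$ satisfies
$$
g\in\mathcal N_s,\quad nH_\lambda(f,g)\le1\quad\Longrightarrow\quad\|g-f\|_s\le2^{-8}. \tag{4}
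$$

**Theorem 3.** Write $\Psi_{\rm loc}=\Psi_{\rm loc}(f^\star,\tau)$, and let $n\ge1$ be an integer.

(a) There is an oracle-efficient algorithm, given only $\tau$ and $\delta$, with the following guarantee. With probability at least $1-\delta$, it makes $O(\Psi_{\rm loc}\log^3(NK\Psi_{\rm loc}/(\tau\delta)))$ queries and estimates every $\Delta(x,y)$ within $\max\{\tau,\Delta(x,y)\}/8$. In particular, it finds for every $x$ a single label with excess cost at most $\tau/4$.

(b) Suppose that for each such $s$ there is an $n$-query learner, which may know $f^\star$, that estimates every target $g\in\mathcal N_s$ within $2^{-9}$ in $\|\cdot\|_s$ with probability $0.9$. Then $\Psi_{\rm loc}=O(n)$.

(c) Let $\mathcal F=f_0+\mathcal B$ with $\mathcal B=-\mathcal B$, and suppose that $\mathcal F'=f_0+1537\,\mathcal B$ lies in $[\frac14,\frac34]^{\mathcal Z}$. Consider any learner that, for every target in $\mathcal F'$, has excess cost at most $\tau$ on all examples with probability $0.9$. If it makes at most $n$ queries in expectation on $f^\star$ with binary costs, then $\Psi_{\rm loc}=O(n)$.

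By (a) and (b), learning the gaps from scratch costs little more than refining, by a constant factor, estimates that are handed over for free. This holds for every convex class. In (c), the competing learner may be tailored to $f^\star$ itself.

### 5.2 Certificates Are Necessary

One might hope to compete with learners that promise only a small average excess cost. The oracle does not allow this.

**Theorem 4.** Let $A\ge1$, $d\ge200A^2$ and $\varepsilon\le1/(16A)$. There is a family of convex classes with $N=d$, $K=2$ and uniform $p$, together with valid regression oracles, such that:

- For each class, one fixed classifier has average excess cost at most $\varepsilon$ on every target.
- Suppose a learner accesses the class through at most $e^{d/(64A^2)}-1$ oracle calls, and has average excess cost at most $A\varepsilon$ with probability $1/2$ on every class and target. Then it needs $\Omega(d/(A^4\varepsilon^2))$ queries.

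For constant $A$, this is the passive rate $d/\varepsilon^2$.

### 5.3 Three Examples

These examples use the active protocol and the maximum norm.

*Parametric classes.* Suppose $\mathcal F$ has affine dimension $d$. The Kiefer–Wolfowitz design satisfies $\|f-g\|_\infty^2\le d\sum_z\lambda(z)(f(z)-g(z))^2\le2dH_\lambda(f,g)$. Hence $\Psi\le\lceil8d/\varepsilon^2\rceil$. Since $d\le NK$, the number $\Psi$ is always polynomially bounded in this protocol.

*Monotone costs.* Let label 1 cost $1/2$, and let the cost of label 2 be any nondecreasing function on a partial order of width $k$. Cover the order by $k$ chains. To verify $f$, query the at most two points of each chain where it crosses $1/2$. Thus $\Psi=O(k/\varepsilon^2)$, although the dimension is $N$. There are at least $2^k$ labelings, so a ratio of $\log|\mathcal H|$ would lose another factor of $k$. For a single chain and small constant $\varepsilon$, locating the crossing takes $\Omega(\log N)$ binary answers. Some logarithmic factor in Theorem 1 is therefore necessary.

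*A nonconvex class.* Let label 2 instead cost $1/4$ or $3/4$, according to a word of a binary code with relative distance $1/4$ and size $2^{\Omega(N)}$. The uniform design gives $\Psi=O(1)$. For $\varepsilon<1/8$, however, a learner must identify the codeword, which takes $\Omega(N)$ queries. Theorem 1 therefore fails without convexity.

## 6 Proofs

### 6.1 Supporting Results

We use Sion's minimax theorem, which needs only one of the two convex domains to be compact. We also use the following subadditivity property (Jayram, 2009; Foster, Han, Qian and Rakhlin, 2024). The squared Hellinger distance between two laws of a sequence is at most an absolute constant times the expected sum, under the first law, of the squared Hellinger distances between their conditional laws.

**Lemma 1.** Run an $n$-round learner with binary costs, and let $\mathbb P_f$ be the law of its transcript under target $f$. Let $\lambda\in\Lambda$ be the expectation under $\mathbb P_f$ of the average of its $n$ query distributions. There is an absolute constant $C_0$ such that, for all $g$ and all events $E$,
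$$\mathbb P_f(E)\le2\,\mathbb P_g(E)+C_0\,nH_\lambda(f,g).$$

*Proof.* By subadditivity, $\int(\sqrt{d\mathbb P_f}-\sqrt{d\mathbb P_g})^2=O(nH_\lambda(f,g))$. This integral is at least $(\sqrt{\mathbb P_f(E)}-\sqrt{\mathbb P_g(E)})^2$. ∎

The next lemma extrapolates along a segment. Both the upper and the lower bound rely on it. Write $g_s=(1-s)f+sg$, and note that $H_\lambda(f,g_s)\le sH_\lambda(f,g)$.

**Lemma 2.** Let $s\in(0,1]$. If $\mathrm{reg}_x(\rho^\circ,f)$, $\mathrm{reg}_x(\rho^\circ,g)$ and $\mathrm{reg}_x(\rho,g_s)$ are all at most $u$, then $\mathrm{reg}_x(\rho,g)\le3u/s$.

*Proof.* The linear function $D(h)=\langle\rho-\rho^\circ,h(x,\cdot)\rangle$ satisfies $D(g_s)\le u$ and $D(f)\ge-u$. Hence $D(g)\le2u/s$. Finally, $\mathrm{reg}_x(\rho,g)=D(g)+\mathrm{reg}_x(\rho^\circ,g)$. ∎

Call a task *$\gamma$-verifiable* if for every $f\in V^+$ there are $\lambda\in\Lambda$, $\rho\in R$ and numbers $\kappa_i\in[0,2]$ with $\sum_i\pi_i\kappa_i\le\kappa$, such that
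$$
\ell_{ij}(\rho,g)\le\kappa_i+\tfrac\gamma2H_\lambda(f,g)\qquad\text{for all }i,j\text{ and }g\in V^+. \tag{5}
$$
The next lemma replaces these $f$-dependent choices by one choice that works for all $f$.

**Lemma 3.** Suppose the task is $\gamma$-verifiable, $V\ne\emptyset$, $\alpha\le1$ and $\gamma\ge8/\alpha$. Then in every round, (2)–(3) is feasible with $V^+$ in place of $V$ and $2\alpha$ in place of $3\alpha$.

*Proof.* **A solution for one $f$.** Fix $f\in V^+$, and take $\lambda,\rho,\kappa_i$ from (5). Fix $i,j$ and put $k=\kappa_i/\gamma\le1/4$. Let $\mathcal C$ be the convex set of positive functions $B$ with $\mathbb E_{\lambda,f}[1/B]\le1/(1-k)$.

For $g\in V^+$, write $H=H_\lambda(f,g)$ and consider $B^\theta=\sqrt{(P_f+\theta)/(P_g+\theta)}$. As $\theta\downarrow0$, both $\mathbb E_{\lambda,g}[B^\theta]$ and $\mathbb E_{\lambda,f}[1/B^\theta]$ tend to $1-H$. Rescale $B^\theta$ so that the constraint defining $\mathcal C$ is tight. With (5), this gives
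$$
\inf_{B\in\mathcal C}\mathbb E_{\lambda,g}[B]+\frac{\ell_{ij}(\rho,g)}\gamma\le(1-k)(1-H)^2+k+\frac H2\le1-\Big(\frac12-k\Big)H\le1 .
$$
The expression being minimized is affine in $B$ and in $g$, and $V^+$ is compact and convex. By the minimax theorem, a single $B\in\mathcal C$ makes it at most $1+\alpha/\gamma$ for all $g\in V^+$.

Set $B_{ij}=\min\{B,\gamma/\alpha\}+\alpha/\gamma$. This function has the required range and satisfies (2) on $V^+$ with $2\alpha$. Moreover, since $2k^2\le8/\gamma^2\le\alpha/\gamma$,
$$
\mathbb E_{\lambda,f}[1/B_{ij}]\le1+k+2k^2+\alpha/\gamma\le1+(\kappa_i+2\alpha)/\gamma .
$$
Because $\sum_j\omega_{ij}=\pi_i$, inequality (3) holds with $2\alpha$ at the single point $g=f$.

**A solution for all $f$.** Change variables to $\beta_{ij}(z,c)=\lambda(z)B_{ij}(z,c)$. With the convention $0/0=0$,
$$
\mathbb E_{\lambda,g}[B_{ij}]=\sum_{z,c}P_g(c|z)\beta_{ij}(z,c),\qquad \mathbb E_{\lambda,g}[1/B_{ij}]=\sum_{z,c}P_g(c|z)\frac{\lambda(z)^2}{\beta_{ij}(z,c)}. \tag{6}
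$$
The range constraints and (2) are now linear in $(\lambda,\rho,\beta)$. The triples satisfying them on $V^+$ with $2\alpha$ form a compact convex set. On this set the left side of (3) is continuous and convex, and it is affine in $g$. We have shown that for each $g$ its minimum is at most $1+(\kappa+2\alpha)/\gamma$. A second use of the minimax theorem completes the proof. ∎

**Lemma 4.** Suppose $f^\star\in V$, $\alpha\le1$, and the task is $\gamma^\star$-verifiable. Let $\bar\gamma=\gamma^\star+8/\alpha$. Then CERTIFY makes $O(\alpha^{-1}\bar\gamma\log(m\bar\gamma/\delta))$ queries. With probability at least $1-\delta$,
$$\max_j\ell_{ij}(\bar\rho,f^\star)\le r_i\ \text{ for all }i,\qquad\sum_i\pi_ir_i\le\kappa+7\alpha .$$

*Proof.* By Lemma 3 and Proposition 1, any attempt with $\gamma\ge\gamma^\star$ is completed. Summing the lengths of the attempts gives the query bound.

Fix an attempt. If it is abandoned, freeze the processes below at that time. By (2) and the inequality $(1+a)e^{-a}\le1$, the product over rounds of
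$$B_{ij}(z,c)\exp\big((\ell_{ij}(\rho_t,f^\star)-3\alpha)/\gamma\big)$$
is a nonnegative supermartingale. So, except with probability $e^{-L_\gamma}$, a completed attempt satisfies
$$T(\ell_{ij}(\bar\rho,f^\star)-3\alpha)/\gamma\le S_{ij}+L_\gamma .$$
This is the first claim.

Next let $\Phi=\sum_i\pi_i\log\sum_je^{S_{ij}}$, which starts at $\log|J|\le L_\gamma$. By Jensen's inequality, one round increases $\Phi$ by at most $\log\sum_{i,j}\omega_{ij}/B_{ij}(z,c)$. By (3), the process $\exp(\Phi_t-t(\kappa+3\alpha)/\gamma)$ is therefore a supermartingale. Except with probability $e^{-L_\gamma}$,
$$
\sum_i\pi_i\max_jS_{ij}\le\Phi_T\le2L_\gamma+T(\kappa+3\alpha)/\gamma .
$$
Hence $\sum_i\pi_ir_i\le\kappa+6\alpha+3\gamma L_\gamma/T\le\kappa+7\alpha$. The total failure probability is at most $\sum_\gamma(m+1)e^{-L_\gamma}=\sum_\gamma\delta/\gamma\le\delta$. ∎

### 6.2 Proof of Proposition 1

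Use the variables $v=(\lambda,\rho,\beta)$ of (6), which range over an explicit polytope. Write each of the $m+1$ constraints as $\Gamma(v,g)\le3\alpha/\gamma$. Each $\Gamma$ is convex in $v$ and affine in $g$. The range constraints on $B$ make its Lipschitz constants polynomial.

Let $D$ be a polynomial bound on the oscillation of every $\Gamma$. Define
$$
\mathrm{viol}(g)=\max_k\big(a_k(g)/b_k-1\big)_+,\qquad\Theta(v)=\max_\Gamma\max_{g\in\mathcal F}\big[\Gamma(v,g)-D\,\mathrm{viol}(g)\big].
$$
A point outside $V^+$ has $\mathrm{viol}>1$, so it scores less than any point of $V$. Therefore
$$
\max_\Gamma\max_{g\in V}\Gamma(v,g)\le\Theta(v)\le\max_\Gamma\max_{g\in V^+}\Gamma(v,g).
$$

Each inner problem in $\Theta$ maximizes a concave Lipschitz function over $\mathcal F$. Projected supergradient ascent solves it to inverse polynomial accuracy in polynomially many steps, with one oracle call per step. This yields approximate values and approximate subgradients of the convex function $\Theta$.

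Projected subgradient descent then finds a point $\hat v$ and a number $\hat\Theta$ with $\Theta(\hat v)\le\hat\Theta\le\min\Theta+\alpha/\gamma$. Return $\hat v$ if $\hat\Theta\le3\alpha/\gamma$, and fail otherwise. The last display gives both guarantees. ∎

### 6.3 Proof of Theorem 1

Suppose the current certificates are valid, so that $f^\star\in V$. We claim that the task is $12\Psi$-verifiable. Fix $f\in V^+$, and take $\lambda,\rho,\xi$ from Definition 2. Put $\kappa_x=\min\{\xi_x/u_x,2\}$. Then
$$\sum_x\pi_x\kappa_x\le\sum_xw_x\xi_x/U\le\varepsilon/U=\kappa .$$

If $\xi_x\ge2u_x$, replace $\rho_x$ by $\rho_x^\circ$. Then (5) holds by the definition of $V^+$.

Otherwise, let $g\in V^+$. If $\Psi H_\lambda(f,g)\le1$, then (5) follows from (1). If not, put $s=1/(\Psi H_\lambda(f,g))$. Then (1) applies to $g_s\in\mathcal F$ and gives $\mathrm{reg}_x(\rho_x,g_s)\le2u_x$. Lemma 2 gives $\mathrm{reg}_x(\rho_x,g)\le6u_x\Psi H_\lambda(f,g)$, which implies (5). The claim follows.

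By induction and a union bound, with probability at least $1-\delta$ the conclusion of Lemma 4 holds in each of the first $M$ calls. On this event the certificates stay valid and remain at least $\alpha\varepsilon$. Inside the loop we have $U>(1+\eta)\varepsilon$, so the updated certificates $u'$ satisfy
$$
\sum_xw_xu'_x\le(\kappa+7\alpha)U+\alpha\varepsilon\le\varepsilon+8\alpha U\le(1-\eta/4)U .
$$

For the average norm, $\|u\|$ shrinks by this factor in each call. For the maximum norm, the same holds for the sum of the certificates that exceed $(1+\eta)\varepsilon$, because certificates never increase. Either quantity starts at most $N$ and exceeds $\varepsilon$ while the loop runs. So there are at most $M=O(L/\eta)$ calls.

Each call makes $O(\eta^{-1}(\Psi+\eta^{-1})L)$ queries. Proposition 1 bounds the computation. ∎

### 6.4 Proof of Theorem 2

Pad the learner to exactly $n$ rounds. Fix $f\in\mathcal F$ and take $\lambda$ from Lemma 1. For each $x$ define
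$$
\bar u_x=\mathbb E_f[\hat u_x]+\delta,\qquad G_x=\{\hat u_x\le2\bar u_x\},\qquad\rho_x=\mathbb E_f[\hat\rho_x\mid G_x].
$$
Then $\|\bar u\|\le\varepsilon+2\delta$, $\ \mathbb P_f(G_x)\ge1/2$, and $\mathbb E_f[\hat u_x\mid G_x]\le\bar u_x$.

Let $n'=\lceil24C_0n\log(e/\delta)/\eta\rceil$, and let $g\in\mathcal F$ satisfy $n'H_\lambda(f,g)\le1$. Put
$$h=C_0nH_\lambda(f,g)\le\frac{\eta}{24\log(e/\delta)} .$$
Fix $x$, and let $E_s$ be the event that $\mathrm{reg}_x(\hat\rho_x,g_s)>\hat u_x$. The learner is correct on $g_s\in\mathcal F$, so Lemma 1 gives
$$\mathbb P_f(E_s)\le2\delta+sh\qquad(0\le s\le1).$$

Since $4\delta+h<1/2$, the event $G_x\setminus(E_0\cup E_1)$ is nonempty. Hence some prediction $\rho^\circ$ has excess cost at most $2\bar u_x$ under both $f$ and $g$. By Lemma 2, on $G_x\setminus E_s$ we have $\mathrm{reg}_x(\hat\rho_x,g)\le6\bar u_x/s$.

For $r\in(0,1]$, take $s=\min\{1,6\bar u_x/r\}$. On $G_x\setminus E_s$ we then have $\mathrm{reg}_x(\hat\rho_x,g)-\hat u_x\le r$. (When $s=1$, this is the definition of $E_1$.) Integrating over $r$ and using $\bar u_x\ge\delta$,
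$$
\mathbb E_f\big[\mathbf 1_{G_x}(\mathrm{reg}_x(\hat\rho_x,g)-\hat u_x)_+\big]\le\int_0^1\Big(2\delta+h\min\Big\{1,\frac{6\bar u_x}r\Big\}\Big)dr\le2\delta+6\bar u_xh\log\frac e\delta .
$$
Excess cost is affine in the prediction. Therefore
$$\mathrm{reg}_x(\rho_x,g)\le\xi_x:=(1+\eta/2)\bar u_x+4\delta .$$
Finally, $\|\xi\|\le(1+\eta/2)\varepsilon+7\delta\le(1+\eta)\varepsilon$. So $\Psi((1+\eta)\varepsilon)\le n'$. ∎

### 6.5 Proof of Theorem 3

**Part (a).** For $i=(x,y,y')$, write $D_i(g)=g(x,y)-g(x,y')$. The algorithm runs through the resolutions $s=8,4,\dots,\tau$. At resolution $s$ it holds a set of labels $Y_x$ for each $x$. It also holds a table of estimates $\hat D_i$, accurate to $s/8$, for all pairs in $Y_x$. Initially $Y_x=[K]$ and $\hat D=0$.

If $s>\tau$, the algorithm first discards every $y$ with $\hat D_{(x,y,y')}>9s/8$ for some $y'\in Y_x$. A discarded label has $\Delta(x,y)>s$, so $y^\star(x)$ survives. Every survivor has $\Delta(x,y)\le5s/4$.

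Let $V$ consist of those $g\in\mathcal F$ that agree with all tables so far to their stated accuracy. The last table containing $y$ has resolution at most $\max\{s,\Delta(x,y)\}$, and it also contains $y^\star(x)$. Hence $f^\star\in V$ and $V^+\subset\mathcal N_s$.

To refine the table, let $I$ be the surviving pairs that are not yet refined. Let $\pi$ be uniform on $I$, and set
$$R=[-1,1]^I,\qquad\ell_{i,\pm}(\rho,g)=\pm\,8(\rho_i-D_i(g))/s,\qquad\kappa=1/8 .$$
This task is $8\Psi_{\rm loc}$-verifiable. Indeed, given $f\in V^+$, take $\lambda$ from (4), $\rho_i=D_i(f)$ and $\kappa_i=1/8$. Let $g\in V^+$.

- If $\Psi_{\rm loc}H_\lambda(f,g)\le1$, then $|D_i(g-f)|\le\frac52s\,\|g-f\|_s\le s/64$. The loss is at most $1/8$.
- Otherwise, $|D_i(g-f)|\le s/2$ by the definition of $V^+$. The loss is at most $4\le4\Psi_{\rm loc}H_\lambda(f,g)$.

Run CERTIFY with $\alpha=1/56$. By Lemma 4, the $r_i$ are nonnegative and have mean at most $1/4$. So at least half of the pairs have $r_i\le1/2$. For these pairs $\bar\rho_i$ is accurate to $s/16$, and it enters the next table. After $O(\log NK)$ calls that table is complete.

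There are $O(\log(8/\tau)\log NK)$ calls in all. Dividing $\delta$ among them gives the query bound, and Proposition 1 bounds the computation.

Finally, let $\hat\Delta(x,y)=\max_{y'}\hat D_{(x,y,y')}$, using the last table that contains $y$. Its error is at most $\max\{\tau,\Delta(x,y)\}/8$. In particular $\hat\Delta(x,y^\star(x))\le\tau/8$, so a minimizer of $\hat\Delta(x,\cdot)$ has excess cost at most $\tau/4$.

**Part (b).** Given $f\in\mathcal N_s$, take $\lambda$ from Lemma 1. Suppose $g\in\mathcal N_s$ has $\|g-f\|_s>2^{-8}$. The event that the estimate is within $2^{-9}$ of $f$ has probability at least $0.9$ under $f$ and at most $0.1$ under $g$. So $C_0nH_\lambda(f,g)\ge0.7$, and (4) holds with $\lceil2C_0n\rceil$ in place of $n$.

**Part (c).** Truncate or pad the learner to $10n$ rounds, and let $\lambda$ be its average design under $f^\star$. For $f,g\in\mathcal F$, put $v=g-f$ and $f_\pm=f^\star\pm768v\in\mathcal F'$.

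For means in $[\frac14,\frac34]$, squared Hellinger distance is comparable to squared difference. Thus $H_\lambda(f^\star,f_\pm)=O(H_\lambda(f,g))$. Suppose that $CnH_\lambda(f,g)\le1$ for a large enough absolute constant $C$.

Under $f^\star$, the learner fails to halt in time with probability at most $0.1$. By Lemma 1, it halts in time with an answer that is wrong for $f_+$ with probability at most $0.3$. The same holds for $f_-$. Hence some output $\rho$ has excess cost at most $\tau$ on every example, under both $f_+$ and $f_-$. For all $x,y$, this gives
$$
768\,\big|\langle\rho_x,v(x,\cdot)\rangle-v(x,y)\big|\le\tau+\Delta(x,y).
$$
Adding the inequalities for $y$ and $y^\star(x)$ shows that $\|v\|_s\le3/768=2^{-8}$ for all $s\ge\tau$. This is (4). ∎

### 6.6 Proof of Theorem 4

We hide a vertex from the oracle, a standard device in lower bounds for convex bodies (Brieden et al., 2001). Let label 1 cost $1/2$, and let label 2 have mean cost $1/2+v(x)$. Put $a=4A\varepsilon\le1/4$. For $\sigma\in\{\pm1\}^d$, define
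$$
\mathcal F_0=\{v:\|v\|_\infty\le a,\ \|v\|_2\le\varepsilon\sqrt d\},\qquad\mathcal F_\sigma=\mathrm{conv}(\mathcal F_0\cup\{a\sigma\}).
$$
The best classifier for $a\sigma$ has average excess cost $0$ at $a\sigma$, and at most $\|v\|_1/d\le\varepsilon$ on $\mathcal F_0$. Excess cost is convex in $v$, so the first claim follows.

Fix an oracle for $\mathcal F_0$. Let the oracle for $\mathcal F_\sigma$ return the same answer whenever that answer is also optimal over $\mathcal F_\sigma$.

Consider a fixed oracle call, with answer $\hat v\in\mathcal F_0$. Let $q$ be the negative gradient of its objective at $\hat v$. By optimality and the formula for the support function of an intersection,
$$
\langle q,\hat v\rangle=\max_{v\in\mathcal F_0}\langle q,v\rangle=\min_{q=q'+q''}\big(a\|q'\|_1+\varepsilon\sqrt d\,\|q''\|_2\big).
$$
The answer remains optimal over $\mathcal F_\sigma$ unless $a\langle q,\sigma\rangle>\langle q,\hat v\rangle$. For a minimizing split, this forces $\langle q'',\sigma\rangle>\sqrt d\,\|q''\|_2/(4A)$. For uniform $\sigma$, Hoeffding's inequality bounds the probability of this by $e^{-d/(32A^2)}$.

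Similarly, a fixed output $\rho$ has average excess cost at most $a/4=A\varepsilon$ at $a\sigma$ only if $\sum_x(\rho_x(1)-\rho_x(2))\sigma_x\ge d/2$. This has probability at most $e^{-d/8}$.

Now draw $\sigma$ uniformly. Run the learner on target $a\sigma$ with binary costs and with the oracle for $\mathcal F_0$, enforcing its budgets of $n$ queries and $Q$ calls. Let $E$ be the event that some oracle answer is not optimal over $\mathcal F_\sigma$, or that the output is $A\varepsilon$-accurate.

This run agrees with the true run until the first such answer, so $\mathbb P(E)\ge1/2$. If the transcript were independent of $\sigma$, the probability of $E$ would be at most $(Q+1)e^{-d/(32A^2)}\le e^{-d/(64A^2)}$. Each query reveals at most $4a^2$ nats about $\sigma$. The data processing inequality therefore gives
$$
\frac{d}{128A^2}\le4a^2n+\log2 .
$$
Since $d\ge200A^2$, we conclude that $n=\Omega(d/(A^4\varepsilon^2))$. ∎

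## 7 Discussion

For convex classes, learning with per-example guarantees is only logarithmically harder than verifying a guess, and a square loss oracle suffices to do it. Theorem 4 and the nonconvex example show that neither the per-example guarantee nor convexity can simply be dropped.

The results have limits. The pool is finite, queries can be repeated, and the running time is a large polynomial. We have not evaluated the algorithm empirically. The predictions in Theorem 1 are distributions over labels, and rounding to the heaviest label can lose a factor of $K$ in excess cost. It remains open whether deterministic labels admit a competitive ratio polylogarithmic in $K$ for every convex class, and how many of the three logarithms in Corollary 1 are needed.

## References

- A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 2001.
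- F. Chen, D. Foster, Y. Han, J. Qian, A. Rakhlin, Y. Xu. Assouad, Fano, and Le Cam with interaction. *NeurIPS*, 2024.
- J. Cheshire, P. Ménard, A. Carpentier. The influence of shape constraints on the thresholding bandit problem. *COLT*, 2020.
- S. Dasgupta. Analysis of a greedy active learning strategy. *NIPS*, 2004.
- T. Fiez, L. Jain, K. Jamieson, L. Ratliff. Sequential experimental design for transductive linear bandits. *NeurIPS*, 2019.
- D. Foster, N. Golowich, Y. Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. *COLT*, 2023.
- D. Foster, Y. Han, J. Qian, A. Rakhlin. Online estimation via offline estimation. *NeurIPS*, 2024.
- D. Foster, A. Rakhlin, A. Sekhari, K. Sridharan. On the complexity of adversarial decision making. *NeurIPS*, 2022.
- A. Ganju, S. Aiyer, V. Sriraman, K. Sridharan. Active learning via regression beyond realizability. arXiv:2506.00316, 2025.
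- A. Goldenshluger, A. Juditsky, A. Nemirovski. Hypothesis testing by convex optimization. *Electronic Journal of Statistics*, 2015.
- S. Hanneke. Agnostic active learning is always better than passive learning. *NeurIPS*, 2025.
- T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.
- T. S. Jayram. Hellinger strikes back. *RANDOM*, 2009.
- R. Karp, R. Kleinberg. Noisy binary search and its applications. *SODA*, 2007.
- A. Krishnamurthy, A. Agarwal, T.-K. Huang, H. Daumé III, J. Langford. Active learning for cost-sensitive classification. arXiv:1703.01014, 2017.
- T. Lattimore, A. György. Mirror descent and the information ratio. *COLT*, 2021.
- T. Lattimore, C. Szepesvári. Exploration by optimisation in partial monitoring. *COLT*, 2020.
- S. Mannor, V. Perchet, G. Stoltz. Set-valued approachability and online learning with partial monitoring. *JMLR*, 2014.
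- M. Moshkov. Conditional tests. *Problemy Kibernetiki*, 1983.
- E. Price, Y. Zhou. A competitive algorithm for agnostic active learning. *NeurIPS*, 2023.
- R. Rivest, R. Sloan. Learning complicated concepts reliably and usefully. *AAAI*, 1988.
- A. Sekhari, K. Sridharan, W. Sun, R. Wu. Selective sampling and imitation learning via online regression. *NeurIPS*, 2023.
- M. Simchowitz, K. Jamieson, J. Suchow, T. Griffiths. Adaptive sampling for convex regression. arXiv, 2018.
- Y. Zhou, E. Price, T. Nguyen. Near-polynomially competitive active logistic regression. arXiv:2503.05981, 2025.
- Y. Zhu, R. Nowak. Efficient active learning with abstention. *NeurIPS*, 2022.
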